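# Randomized error certificates on infinite parameter sets for affinely parametrized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomized a posteriori error estimator of Smetana, Zahm and Patera, whose effectivity bounds were proved for a finite list of parameters fixed in advance. We show that, with high probability, the bounds for its fast-to-evaluate version hold simultaneously at every parameter where a computable dual residual is below the original threshold. We assume that the operator is affine in $P$ parameters, that the primal residual is independent of the random vectors and proportional to a polynomial of degree $n$, and that the dual space is built from snapshots at $m$ training points fixed beforehand. For a fixed effectivity and failure probability, $O(P\log(P+m+n))$ random vectors then suffice, regardless of the dimension $N$ of the equation and of its stability constants. The leading constant as $m+n\to\infty$ is optimal. With exact dual solutions, by contrast, order $P\log N$ vectors can be necessary. We also give a localized variant in which the accuracy required of the dual solutions is governed by the number of small singular values of the operator instead of by $N$.

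## 1. Introduction

Reduced models of parametrized equations are often used for optimization, control or Bayesian inversion. There the parameter ranges over a continuum, and the next query may depend on earlier error estimates. An error certificate should therefore hold for all parameters at once.

The classical certificate divides a residual norm by a lower bound for the inf-sup constant, which is expensive to obtain. Smetana, Zahm and Patera [1] avoid this constant by testing the residual with reduced solutions of $K$ dual problems that have Gaussian right-hand sides. Let $\mathcal S$ be a finite set of parameters, let $w>\sqrt{\mathrm e}$, and suppose that
$$
K\ge\max\Big\{3,\ \frac{\log\#\mathcal S+\log\delta^{-1}}{\log(w/\sqrt{\mathrm e})}\Big\}. \tag{1.1}
$$
If the dual residuals have norm at most $\varepsilon\le 1/w$, then with probability at least $1-\delta$ the effectivity lies in $[w^{-1}-\varepsilon,\,w+\varepsilon]$ on $\mathcal S$ [1, Corollaries 2.5 and 3.2]. The authors point out two limitations. Infinite parameter sets are left open, and the tolerance asks for a relative dual accuracy of about $1/(w\sqrt N)$ for an equation of dimension $N$.

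In this paper we address both limitations for affine operators and for primal approximations, such as Galerkin reduced basis approximations, whose residual is proportional to a polynomial of degree $n$.

First, we prove the same effectivity bounds for the same estimator, for any $w>1$, at all parameters that pass the dual residual test (Theorem 2.1 and Corollary 2.2). To leading order, $\log\#\mathcal S$ is replaced by $P\log(m+n)$, where $m$ is the size of the dual training set. The training set and the primal approximation must be independent of the random vectors. Once $m$ and $n$ are given, neither $N$ nor any stability constant enters.

Second, we show that the leading term is optimal for this estimator, including its constant (Proposition 2.4).

Third, we modify the dual problems locally so that the factor $\sqrt N$ becomes $\sqrt{\nu+1}$, where $\nu$ counts the singular values below a user-chosen level (Theorem 3.2). The certificate is valid without knowledge of $\nu$. For the Helmholtz benchmark of [1], $\nu$ is bounded independently of the mesh.

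The analysis in [1] first controls the estimator with exact dual solutions and then perturbs it. On a continuum this route cannot give a bound independent of $N$, because the exact estimator may need order $P\log N$ samples. We therefore work directly with the computed quantities. In the proof we add auxiliary Gaussian vectors together with their snapshots. The enlarged dual space is invariant under rotations of the sample, and projections onto its image under the dual operator are rational functions of the parameter whose degree does not involve $N$.

The estimator of [1] builds on Cao and Petzold [3] and on Kenney and Laub [4]. Its extension to the proper generalized decomposition [2] also treats finite parameter sets. Balabanov and Nouy [5] sketch the residual norm on infinite sets, but a stability constant is needed to convert that norm into an error bound. The closest uniform result we know follows from the work of Zhang and Kileel on polynomial images [6], [7, Example 2.9]. Applied to the error through Cramer's rule, it controls the exact estimator with $K=O(P\log(P(N+n))+\log\delta^{-1})$ at fixed effectivity.

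We borrow from [7] the use of norming sets in sketching. Auxiliary, or ghost, samples go back to Vapnik and Chervonenkis [8], and Foster et al. [9] pool data-dependent classes over such samples. Our localized variant is related to natural-norm estimators with deflation [10] and to preconditioned residuals [11, 12]. A loss of $\sqrt N$ is also discussed in [12], where it is avoided, under additional assumptions, by seminorms attached to a reduced space.

Section 2 states the uniform bounds and their optimality. Section 3 treats the dual tolerance. Section 4 evaluates the bounds for the Helmholtz benchmark, and Section 5 concludes. The proofs are in Appendix A.

## 2. Randomized error estimation on an infinite parameter set

### 2.1. Parametrized equations and error measure

Let $\mathcal P\subset\mathbb R^P$ be any set on which $A(\mu)\in\mathbb R^{N\times N}$ is invertible. For an approximation $\widetilde u(\mu)$ to the solution of $A(\mu)u(\mu)=f(\mu)$, we write
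$$
e(\mu)=u(\mu)-\widetilde u(\mu),\qquad r(\mu)=f(\mu)-A(\mu)\widetilde u(\mu)=A(\mu)e(\mu).
$$
We denote the Euclidean and spectral norms by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. A norm $\|\cdot\|_\Sigma$ with $\Sigma=U^TU$ and $U$ invertible is reduced to the Euclidean one by replacing $u$ with $Uu$ and $A$ with $AU^{-1}$.

We estimate $\|T(\mu)e(\mu)\|$ for a given $T(\mu)\in\mathbb R^{N'\times N}$. The main case is $T=I$. Other choices cover quantities of interest and the construction of Section 3. All these data are deterministic, and we assume the following.

**(H1)** $A(\mu)$ and $T(\mu)$ are affine in $\mu$.

**(H2)** $r(\mu)=c(\mu)\widehat r(\mu)$, where $c$ is a scalar function and $\widehat r$ is a vector of polynomials of total degree at most $n$.

If $f$ is affine and $\widetilde u$ is the Galerkin approximation in a space of dimension $n_X$, Cramer's rule gives (H2) with $n=n_X+1$ wherever the reduced matrix is invertible. For expansions of $A$ and $f$ with nonlinear coefficient functions, one takes the values of those functions as the parameters.

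### 2.2. The estimator and its dual residual

Let $G=[G_1,\dots,G_K]\in\mathbb R^{N'\times K}$ have independent standard normal entries. The dual problems are
$$
A(\mu)^TY_i(\mu)=T(\mu)^TG_i,\qquad 1\le i\le K.
$$
For approximations $\widetilde Y=[\widetilde Y_1,\dots,\widetilde Y_K]$ we set
$$
\widetilde\Delta(\mu)=\frac{\|\widetilde Y(\mu)^Tr(\mu)\|}{\sqrt K},\qquad
\varepsilon(\mu)=\frac{\|T(\mu)^TG-A(\mu)^T\widetilde Y(\mu)\|_F}{\sqrt K}. \tag{2.1}
$$
For $T=I$, $\widetilde\Delta$ is the fast-to-evaluate estimator of [1], and $\varepsilon(\mu)$ is at most the maximal dual residual used there. In the reduced basis setting, both are evaluated from precomputed inner products at a cost independent of $N$. Exact dual solutions give $\varepsilon=0$ and the estimator $\Delta(\mu)=K^{-1/2}\|G^TT(\mu)e(\mu)\|$.

**(H3)** There are deterministic matrices $S_1,\dots,S_m\in\mathbb R^{N\times N'}$ such that every $\widetilde Y_i(\mu)$ belongs to
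$$
\mathcal Y(G)=\operatorname{range}(S_1G)+\dots+\operatorname{range}(S_mG).
$$

For a training set $\{\mu^1,\dots,\mu^m\}$, take $S_j=A(\mu^j)^{-T}T(\mu^j)^T$. Then $\mathcal Y(G)$ is the span of all training snapshots. This space need not be computed. The actual reduced space may be any subspace of it, and both that subspace and $\widetilde Y(\mu)$ may depend on $G$ arbitrarily. Thus (H3) covers both greedy algorithms of [1] and the proper orthogonal decomposition.

A deterministic space with basis $y_1,\dots,y_m$ is also covered, almost surely, by $S_j=y_j(1,0,\dots,0)$.

### 2.3. Uniform effectivity bounds

For $w>1$ let
$$
I_-(w)=\log w-\frac{1-w^{-2}}2,\qquad I_+(w)=\frac{w^2-1}2-\log w.
$$
These are the Chernoff exponents of the two chi-squared tails. They satisfy $I_+(w)\ge I_-(w)>\max\{0,\log(w/\sqrt{\mathrm e})\}$. We further put
$$
k=\Big\lfloor\frac{K(w^2-1)}2\Big\rfloor,\qquad M_+=\lceil5K^2w^4\rceil,\qquad
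\mathcal N(M)=\binom{2k\,(2M(m+1)+n)+P}{P},
$$
and
$$
\delta_-=4\,\mathcal N(K+1)\,\mathrm e^{-KI_-(w)},\qquad
\delta_+=4M_+^2\,\mathcal N(M_+)\,\mathrm e^{-KI_+(w)}. \tag{2.2}
$$

**Theorem 2.1.** *Assume (H1) and (H2), and let $w>1$ and $k\ge1$. The following statements hold simultaneously for all $\mu\in\mathcal P$ and all dual approximations satisfying (H3).*

*(a) With probability at least $1-\delta_-$,*
$$
\widetilde\Delta(\mu)\ge w^{-1}\|T(\mu)e(\mu)\|-\varepsilon(\mu)\|e(\mu)\|.
$$

*(b) With probability at least $1-\delta_+$, whenever $\varepsilon(\mu)\|e(\mu)\|<\|T(\mu)e(\mu)\|$,*
$$
\widetilde\Delta(\mu)\le w\|T(\mu)e(\mu)\|+\varepsilon(\mu)\|e(\mu)\|.
$$

The proof is in Appendices A.1 and A.2. The exponents are those of a single query, and uniformity costs only a polynomial prefactor. Bounding this prefactor crudely gives a counterpart of (1.1).

**Corollary 2.2.** *Assume (H1)–(H3), and let $w>1$ and $0<\delta<1$. The condition*
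$$
K\ge\frac{P\log(m+n+1)+4(P+1)\log(3Kw^2)+\log(4/\delta)}{I_-(w)} \tag{2.3}
$$
*implies $k\ge1$ and $\delta_-+\delta_+\le\delta$. Whenever these two inequalities hold and $T=I$,*
$$
\mathbb P\Big\{\frac{\widetilde\Delta(\mu)}{w+\varepsilon(\mu)}\le\|e(\mu)\|\le\frac{w\,\widetilde\Delta(\mu)}{1-w\,\varepsilon(\mu)}\ \text{ for all }\mu\in\mathcal P\text{ with }\varepsilon(\mu)<\frac1w\Big\}\ge1-\delta. \tag{2.4}
$$

For fixed $w$, condition (2.3) can be met with $K=O(P\log(P+m+n)+\log\delta^{-1})$. For fixed $P,w,\delta$ and $m+n\to\infty$, it can be met with
$$
K=(1+o(1))\,\frac{P\log(m+n)}{I_-(w)}. \tag{2.5}
$$

The test $\varepsilon(\mu)<1/w$ is performed online, at the queried parameter only. If it fails, no certificate is issued there. Queries may be chosen adaptively, even with full knowledge of $G$, and may lie arbitrarily close to a resonance.

**Remark 2.3 (Exact dual solutions).** With $m=N$ we can arrange $\mathcal Y(G)=\mathbb R^N$ almost surely. Condition (2.3) with $m=N$ therefore gives $w^{-1}\|Te\|\le\Delta\le w\|Te\|$ on all of $\mathcal P$ with probability at least $1-\delta$. This includes seminorms.

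### 2.4. Optimality of the number of samples

**Proposition 2.4.** *Fix $P\ge1$, $w>1$ and $0<c<P/I_-(w)$, and let $T=I$. For each of the following regimes there is a sequence of problems satisfying (H1) and (H2), whose exact dual solutions lie in the span of the snapshots at $m$ fixed training points, such that*
$$
\mathbb P\{\Delta(\mu)\ge w^{-1}\|e(\mu)\|\ \text{ for all }\mu\in\mathcal P\}\longrightarrow0:
$$

*(a) $n=0$, $m=N\to\infty$ and $K\le c\log N$;*

*(b) $m=1$, $n\to\infty$ and $K\le c\log n$.*

The proof is in Appendix A.4. It follows that the constant in (2.5) cannot be lowered. Part (a) also shows that the exact estimator admits no uniform guarantee with $K$ independent of $N$.

The independence of the training set is needed as well. In (a), one could inspect $G$ and then place a single training point at a parameter where $\Delta$ fails. This would give $\varepsilon=0$ and a false certificate at that parameter.

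## 3. A dual tolerance independent of the dimension

### 3.1. Cost of the unmodified test

Corollary 2.2 guarantees that the certificates issued are correct. For the test to be passed, however, the dual space may have to grow with $N$, even for well-conditioned problems.

**Proposition 3.1.** *Fix $K$ and $\ell$, and let $T=I$. There are affine problems on $\mathcal P=[0,1]$, with $N\to\infty$ and all singular values of $A(\mu)$ in $[1,3/2]$, that have the following property. On every fixed subinterval of positive length, the infimum of $\sup_\mu\varepsilon(\mu)$ over all $\ell$-dimensional dual spaces and all approximations in them tends to infinity in probability.*

### 3.2. Filtered dual problems

Choose $\gamma>0$, $0<\eta<1$ and an integer $q\ge1$. Let $A_*=A(\mu_*)$ for some $\mu_*\in\mathbb R^P$; this matrix may be singular. Consider a cell $\mathcal C\subset\mathcal P$ on which
$$
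\|A(\mu)-A_*\|\le\eta\gamma. \tag{3.1}
$$
Verifying (3.1) requires only upper bounds for the norms of the affine terms. With $C=\gamma^{-2}A_*^TA_*$, define a filter, a regularized inverse and an error measure by
$$
F=(I+C^q)^{-1},\qquad R=\gamma^{-2}C^{q-1}FA_*^T,\qquad T(\mu)=F+RA(\mu).
$$
We use dual approximations of the form $\widetilde Y(\mu)=R^TG+\widetilde W(\mu)$. Then (2.1) becomes
$$
\varepsilon(\mu)=K^{-1/2}\|FG-A(\mu)^T\widetilde W(\mu)\|_F. \tag{3.2}
$$
Thus the columns of $\widetilde W$ approximate dual solutions with the filtered right-hand sides $FG_i$. By partial fractions, $FG_i$ and $R^TG_i$ are obtained offline from $q$ shifted systems with the matrix $C$.

Let $\nu$ be the number of singular values of $A_*$ smaller than $2\gamma$. Then
$$
\mathbb E\|FG_i\|^2=\operatorname{tr}F^2\le\nu+16^{-q}N,
$$
which is at most $\nu+1$ for $q\ge\log_{16}N$. The unfiltered right-hand sides have mean square norm $N$.

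**Theorem 3.2.** *Let $A$ be affine, assume (H2) and (3.1), and let $w>1$ and $0<\delta<1$.*

*(a) Suppose that the columns of $\widetilde W$ satisfy (H3) and that (2.3) holds with $m+1$ in place of $m$. Then, with probability at least $1-\delta$,*
$$
\frac{\widetilde\Delta(\mu)}{(1+\eta)w+\varepsilon(\mu)}\le\|e(\mu)\|\le\frac{w\,\widetilde\Delta(\mu)}{1-\eta-w\,\varepsilon(\mu)}
$$
*for all $\mu\in\mathcal C$ with $\varepsilon(\mu)<(1-\eta)/w$.*

*(b) Let $\beta(\mu)$ be the smallest singular value of $A(\mu)$. For every integer $p\ge0$ there is a deterministic space $\mathcal W_p$ of dimension at most $\nu\binom{p+P}{P}$ with the following property. With probability at least $1-2\mathrm e^{-KI_+(w)}$, the minimizer of (3.2) with columns in $\mathcal W_p$ satisfies*
$$
\varepsilon(\mu)\le w\Big[4^{-q}\sqrt N+3\sqrt\nu\,\Big(1+\frac{2\gamma}{\beta(\mu)}\Big)\Big(\frac\eta2\Big)^{p+1}\Big]\qquad\text{for all }\mu\in\mathcal C.
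$$

Part (a) uses neither $\nu$ nor $\beta$. Part (b), whose space is built from singular vectors of $A_*$, shows that the test can be passed in small dimension. Indeed, given $\beta_0>0$, choose $q$ and $p$ with
$$
4^q\ge\frac{4w^2\sqrt N}{1-\eta},\qquad
\Big(\frac2\eta\Big)^{p+1}\ge\frac{12w^2\sqrt\nu\,(1+2\gamma/\beta_0)}{1-\eta}.
$$
On the event in (b), $\varepsilon(\mu)\le(1-\eta)/(2w)$ at every $\mu\in\mathcal C$ with $\beta(\mu)\ge\beta_0$. For bounded $\nu$ and $n$, the dual dimension and $K$ are then bounded independently of $N$. Only the number $q$ of offline solves per sample grows, like $\log N$.

A bounded parameter set is covered by finitely many cells, and a union bound adds the logarithm of their number to the numerator of (2.3). That number can be exponential in $P$, so this variant is intended for few parameters.

## 4. Sample sizes for the Helmholtz benchmark

The benchmark of [1] has the operator $-\partial_{x_1x_1}-\mu_1\partial_{x_2x_2}-\mu_2$ on the unit square, with $\mu\in[0.2,1.2]\times[10,50]$. We let $\mathcal P$ be this box without the points where the full or the reduced primal matrix is singular. We take $P=2$, $m=10^3$ and $n=31$, which allows 30 primal basis functions.

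The table lists values of $K$ for which $\delta_-+\delta_+\le\delta$. They are evaluations of (2.2), not simulation results.

| | $w=2$ | $w=4$ | $w=10$ |
|---|---|---|---|
| $\delta=10^{-2}$, $10^9$ fixed queries, by (1.1) | 132 | 29 | 15 |
| $\delta=10^{-2}$, all queries, by (2.2) | 133 | 45 | 24 |
| $\delta=10^{-4}$, $10^9$ fixed queries, by (1.1) | 155 | 34 | 17 |
| $\delta=10^{-4}$, all queries, by (2.2) | 149 | 51 | 27 |

Thus (2.4) holds on every mesh with fewer than twice the samples that (1.1) requires for $10^9$ fixed queries.

To apply Section 3, we use an $H^1$-orthonormal basis of the finite element space. The bilinear form satisfies
$$
a(v,v;\mu)\ge0.2\|v\|_{H^1}^2-50.2\|v\|_{L^2}^2.
$$
By the compactness of the embedding $H^1\subset L^2$, we have $50.2\|v\|_{L^2}^2\le0.1\|v\|_{H^1}^2$ on a subspace of some finite codimension $\nu_0$. By the min-max principle, every conforming discretization has at most $\nu_0$ singular values below $0.1$. With $\gamma=0.05$, both $\nu$ and the number of cells are therefore bounded independently of the mesh.

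## 5. Conclusions

Under (H1)–(H3), a single draw of the random vectors makes all certificates issued by the estimator of [1] correct with high probability, on an arbitrary parameter set. The number of samples depends on the size of the reduced model and of the training set, with an optimal leading term, and does not otherwise depend on $N$. Filtering the dual right-hand sides also removes $N$ from the dual tolerance when the number of small singular values stays bounded.

The results concern the error with respect to the discrete solution, in exact arithmetic. They do not cover primal spaces selected with the same random vectors.

## Appendix A. Proofs

### A.1. A moment bound

For a matrix $\Psi$, let $\Psi_J$ denote the submatrix formed by the columns with indices in $J$.

**Lemma A.1.** *Let $H$ be a standard Gaussian matrix with $M$ columns, and let $\Psi(H,\mu)$, for $\mu$ in a subset of $\mathbb R^P$, be matrices with $M$ columns. Assume that*

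- *$\Psi(HO,\mu)=\Psi(H,\mu)O$ for every orthogonal $O$;*
- *for each $H$, $\Psi(H,\cdot)$ is a nowhere vanishing scalar function times a matrix polynomial of degree at most $D$.*

*Let $J$ be a nonempty proper subset of $\{1,\dots,M\}$, and suppose that*
$$
b(H)=\sup_{\mu:\ \Psi(H,\mu)\ne0}\frac{\|\Psi_J(H,\mu)\|_F^2}{\|\Psi(H,\mu)\|_F^2}
$$
*is measurable, where $\sup\emptyset=0$. Then, for every integer $k\ge1$,*
$$
\mathbb E\,b^k\le\binom{2kD+P}{P}\prod_{j=0}^{k-1}\frac{\#J+2j}{M+2j}.
$$
*If $\Psi$ and the supremum involve one further variable, in which the polynomial has degree at most $D'$, the bound holds with the extra factor $2kD'+1$.*

*Proof.* Let $O$ be Haar distributed and independent of $H$. Since $HO$ has the law of $H$, it suffices to bound $\mathbb E_O\,b(HO)^k$ for fixed $H$. On the set where $\Psi=\Psi(H,\cdot)$ is nonzero, which we may assume nonempty, put
$$
\varphi_O=\big(\|(\Psi O)_J\|_F^2/\|\Psi\|_F^2\big)^k.
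$$
Then $b(HO)^k=\sup\varphi_O$. The functions $\varphi_O$ are bounded, and they are polynomials of degree at most $2kD$ divided by a common denominator. Their span therefore has dimension $d\le\binom{2kD+P}{P}$. With a further variable, this bound is multiplied by $2kD'+1$.

Fix a basis of the span and $\kappa>1$. Choose $d$ points $\xi_1,\dots,\xi_d$ at which the absolute value of the interpolation determinant is at least $1/\kappa$ times its supremum, which is finite and positive. These points do not depend on $O$. By Cramer's rule the associated Lagrange functions are bounded by $\kappa$, so
$$
\sup\varphi_O\le\kappa\sum_{i=1}^d\varphi_O(\xi_i).
$$

At a fixed point, the singular value decomposition writes $\|(\Psi O)_J\|_F^2/\|\Psi\|_F^2$ as a convex combination of variables $\|(v^TO)_J\|^2$ with $\|v\|=1$. Each has the law $\mathrm{Beta}(\#J/2,(M-\#J)/2)$, whose $k$-th moment is the stated product. By convexity, this product also bounds $\mathbb E\varphi_O(\xi_i)$. Letting $\kappa\downarrow1$ finishes the proof. ∎

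### A.2. Proof of Theorem 2.1

The assertions are homogeneous in $r$. We may thus assume $r=\widehat r$ and $\mathcal P=\{\mu:\det A(\mu)\ne0\}$. Each failure event is a union, over $\mu$ and over the coefficients of $\widetilde Y$ with respect to the vectors $S_jG_i$, of open sets of matrices $G$. It is therefore measurable. The suprema $b$ below are semialgebraic functions of $H$, and hence measurable too. We omit the argument $\mu$.

**The enlarged sample.** Append independent standard Gaussian columns to $G$ to obtain $H=[G,G']$ with $M$ columns. The space $\mathcal Y(H)$ contains $\mathcal Y(G)$, has dimension $\ell\le Mm$, and satisfies $\mathcal Y(HO)=\mathcal Y(H)$ for orthogonal $O$. Let the columns of $Q$ form a basis of it, and set
$$
B=A^TQ,\qquad \Pi=B(B^TB)^{-1}B^T,\qquad\Pi^\perp=I-\Pi,
$$
$$
X=T^TH,\qquad Z=T^TG,\qquad\rho=Z-A^T\widetilde Y.
$$
If $\ell=0$, we take $\Pi=0$ and omit the blocks involving $B$. The matrix $B$ has full column rank, and
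$$
B^Te=Q^Tr,\qquad\Pi A^T\widetilde Y=A^T\widetilde Y,\qquad\|\rho\|_F=\sqrt K\,\varepsilon. \tag{A.1}
$$
Put $D=2M(m+1)+n$.

**Part (a).** Take $M=K+1$ and $J=\{K+1\}$, and consider
$$
\Psi_1=e^T\Pi X=r^TQ(B^TB)^{-1}B^TX,\qquad\Psi_2=\Pi^\perp X.
$$
Both have the equivariance required in Lemma A.1, because $\Pi$ is unchanged when $H$ is replaced by $HO$. After multiplication by $\det(B^TB)$, they are polynomials of degrees at most $2\ell+n$ and $2\ell+1$. Both degrees are at most $D$. If $b$ is the larger of the two associated suprema, then
$$
\mathbb E\,b^k\le2\,\mathcal N(K+1)\,\frac{\Gamma(k+\frac12)\,\Gamma(\frac K2+\frac12)}{\sqrt\pi\,\Gamma(k+\frac K2+\frac12)}.
$$

The function $\Gamma(x+\frac12)(\mathrm e/x)^x$ tends to $\sqrt{2\pi}$ and is increasing on $(0,\infty)$. To see the latter, note that its logarithmic derivative tends to zero and has derivative $\sum_{j\ge0}(x+j+\frac12)^{-2}-1/x$, which is negative by the convexity of $t^{-2}$. With $\theta=2k/(K+2k)$ we obtain
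$$
\mathbb E\,b^k\le2\sqrt2\,\mathcal N(K+1)\,\theta^k(1-\theta)^{K/2}. \tag{A.2}
$$

We next bound $b$ from below on the failure event. Let $z=T^TG_{K+1}$. By the definition of $b$,
$$
\sqrt{1-b}\,|e^T\Pi z|\le\sqrt b\,\|e^T\Pi Z\|,\qquad
\sqrt{1-b}\,\|\Pi^\perp z\|\le\sqrt b\,\|\Pi^\perp Z\|_F.
$$
By (A.1), $e^T\Pi Z=r^T\widetilde Y+e^T\Pi\rho$ and $\Pi^\perp Z=\Pi^\perp\rho$. Splitting $e^Tz=e^T\Pi z+e^T\Pi^\perp z$ and using the Cauchy–Schwarz inequality, we find
$$
\begin{aligned}
\sqrt{1-b}\,|e^Tz|
&\le\sqrt b\,\big(\sqrt K\,\widetilde\Delta+\|\Pi e\|\,\|\Pi\rho\|_F+\|\Pi^\perp e\|\,\|\Pi^\perp\rho\|_F\big)\\
&\le\sqrt{bK}\,\big(\widetilde\Delta+\varepsilon\|e\|\big).
\end{aligned} \tag{A.3}
$$

Fix $G$ in the failure event $\Omega_-$, and choose $\mu$ and $\widetilde Y$ with $\widetilde\Delta+\varepsilon\|e\|<\|Te\|/w$. This choice does not involve $G_{K+1}$, so $g=e^Tz/\|Te\|$ is standard normal. Let
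$$
v^2=1+2k/K\le w^2,\qquad s=K/v^2=K(1-\theta).
$$
Then (A.3) gives $b\ge(1+s/g^2)^{-1}$ almost surely.

The inequality $\log t\le t-1$, applied at $t=\theta(1+y)$, yields $(1+y)^{-k}\ge\theta^k\mathrm e^{k(1-\theta)-k\theta y}$ for $y\ge0$. We combine this with the classical integral $\mathbb E\,\mathrm e^{-a/g^2}=\mathrm e^{-\sqrt{2a}}$. Since $k(1-\theta)=K\theta/2$ and $2k\theta s=K^2\theta^2$, we get
$$
\mathbb E_{G'}\,b^k\ge\theta^k\,\mathrm e^{-K\theta/2}\qquad\text{for every }G\in\Omega_-.
$$
Integrating over $\Omega_-$ and comparing with (A.2) gives
$$
\mathbb P(\Omega_-)\le2\sqrt2\,\mathcal N(K+1)\big((1-\theta)\mathrm e^{\theta}\big)^{K/2}=2\sqrt2\,\mathcal N(K+1)\,\mathrm e^{-KI_-(v)}.
$$
As a function of $y=w^2$, the exponent $I_-$ has derivative $(y-1)/(2y^2)\le1/8$. Since $w^2-v^2\le2/K$, we have $KI_-(v)\ge KI_-(w)-1/4$. Finally $2\sqrt2\,\mathrm e^{1/4}<4$, which proves (a).

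**Part (b).** Take $M=M_+$ and $J=\{1,\dots,K\}$. For $\tau>0$, let $x$ be the unique minimizer of
$$
\|X^Tx\|^2+\tau\|x\|^2\qquad\text{subject to }B^Tx=B^Te,
$$
and put $\Psi_3=x^TX$. The minimizer is unchanged when $H$ is replaced by $HO$, so $\Psi_3$ is equivariant.

With $h=X^Tx$, the optimality condition is $Xh+\tau x=B\lambda$ for some $\lambda$. Multiplying it by $X^T$ and by $B^T$ gives
$$
\begin{pmatrix}X^TX+\tau I&-X^TB\\-B^TX&B^TB\end{pmatrix}
\begin{pmatrix}h\\\lambda\end{pmatrix}
=\begin{pmatrix}0\\\tau\,Q^Tr\end{pmatrix}.
$$
This matrix is positive definite, since its quadratic form is $\|Xh-B\lambda\|^2+\tau\|h\|^2$. It has size $M+\ell$, and its entries have degree at most two in $\mu$. By Cramer's rule, $\Psi_3$ is a positive scalar function times a polynomial of degree at most $D$ in $\mu$ and at most $M$ in $\tau$. Let $b$ be the associated supremum over $(\mu,\tau)$. Since $2k+1\le M$, Lemma A.1 gives
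$$
\mathbb E\,b^k\le M^2\,\mathcal N(M)\prod_{j=0}^{k-1}\frac{K+2j}M. \tag{A.4}
$$

The constraint implies $\widetilde Y^Tr=\widetilde Y^TAx=Z^Tx-\rho^Tx$. Since $e$ is feasible in the minimization,
$$
\sqrt K\,\widetilde\Delta\le\sqrt b\,\|X^Tx\|+\sqrt K\,\varepsilon\|x\|
\le\Big(b+\frac{K\varepsilon^2}\tau\Big)^{1/2}\big(\|X^Te\|^2+\tau\|e\|^2\big)^{1/2}.
$$
Taking the infimum over $\tau>0$ yields
$$
\sqrt K\,\big(\widetilde\Delta-\varepsilon\|e\|\big)\le\sqrt b\,\|X^Te\|. \tag{A.5}
$$

Fix $G$ in the failure event $\Omega_+$, together with $\mu$ and $\widetilde Y$ that violate (b). By homogeneity, assume $\|Te\|=1$. Then $\varepsilon\|e\|<1$ and $t:=\widetilde\Delta-\varepsilon\|e\|>w$, so
$$
\|Z^Te\|\le\sqrt K\,(\widetilde\Delta+\varepsilon\|e\|)\le\sqrt K\,(t+2)\le3\sqrt K\,t.
$$
The variable $\chi=\|G'^{\,T}Te\|^2$ is chi-squared with $M-K$ degrees of freedom. With $s=Kw^2$, inequality (A.5) gives
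$$
b\ge\frac{Kt^2}{9Kt^2+\chi}\ge\frac s{9s+\chi}.
$$
By Jensen's inequality, $\mathbb E_{G'}\,b^k\ge(s/(9s+M))^k$. Together with (A.4), this shows that
$$
\mathbb P(\Omega_+)\le M^2\,\mathcal N(M)\Big(1+\frac{9s}M\Big)^k\prod_{j=0}^{k-1}\frac{K+2j}s.
$$

Since $k\le s/2$ and $M\ge5s^2$, we have $(1+9s/M)^k\le\mathrm e^{9/10}$. To bound the product, let $k_*=(s-K)/2$, so that $k=\lfloor k_*\rfloor$. The function $\log(s/(K+2y))$ is decreasing in $y$, and its integral over $[0,k_*]$ equals $KI_+(w)$. Its integral over $[k,k_*]$ is at most $(k_*-k)^2/(K+2k)\le1/3$. The product is therefore at most $\mathrm e^{1/3-KI_+(w)}$. As $\mathrm e^{9/10+1/3}<4$, part (b) follows. ∎

### A.3. Proof of Corollary 2.2

Since $I_-(w)\le(w^2-1)/8$, condition (2.3) gives $K(w^2-1)\ge8\log4$, and hence $k\ge1$. From $\binom{d+P}P\le(d+1)^P$ and $2k+1\le M_+$ we obtain
$$
\mathcal N(K+1)\le\mathcal N(M_+)\le\big(2M_+^2(m+n+1)\big)^P.
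$$
Moreover, $2M_+^2\le72K^4w^8\le(3Kw^2)^4$. Using $I_+\ge I_-$, we conclude that
$$
\delta_-+\delta_+\le4\,(3Kw^2)^{4(P+1)}(m+n+1)^P\,\mathrm e^{-KI_-(w)}\le\delta.
$$
If $T=I$, $e\ne0$ and $\varepsilon<1/w$, both parts of Theorem 2.1 apply and give the bounds in (2.4). If $e=0$, then $\widetilde\Delta=0$ and the bounds hold trivially. ∎

### A.4. Proof of Proposition 2.4

Let $\pi_K=\mathbb P\{\chi^2_K<K/w^2\}$. Bounding the exponential in the density from below and applying Stirling's formula gives
$$
\pi_K\ge\frac{\mathrm e^{-K/(2w^2)}\big(K/(2w^2)\big)^{K/2}}{\Gamma(K/2+1)}\ge c_0K^{-1/2}\mathrm e^{-KI_-(w)} \tag{A.6}
$$
with an absolute constant $c_0>0$.

**Part (a).** We realize as error directions an incidence system similar to DeVore's [13]. Let $L=4P^2$, let $J$ be a large integer, and set $\lambda_a(\mu)=\sum_{l=1}^Pa^{l-1}\mu_l$. Let $A(\mu)$ be diagonal with the entries
$$
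\lambda_a(\mu)-j,\qquad1\le a\le L,\quad1\le j\le PL^{P-1}J.
$$
Thus $N=PL^PJ$. Take $\mathcal P=\{\det A\ne0\}$, $f=(1,\dots,1)^T$ and $\widetilde u=0$, so that $n=0$. The matrices $A(\mu)^{-T}$ are diagonal, so their span is generated by $N$ of them. The corresponding parameters form the required training set.

Let $\alpha\in\{1,\dots,J\}^P$ and $\mu=\alpha+(t,0,\dots,0)$ with $0<t<1$. Then $\mu\in\mathcal P$. As $t\downarrow0$, the direction $e(\mu)/\|e(\mu)\|$ tends to the unit vector $v_\alpha$ with entries $L^{-1/2}$ at the indices $(a,\lambda_a(\alpha))$. It therefore suffices to show that the number $\Lambda$ of points $\alpha$ with $\|G^Tv_\alpha\|^2<K/w^2$ is positive with probability tending to one. We have $\mathbb E\Lambda=J^P\pi_K$, which tends to infinity by (A.6) and the choice of $c$.

For $\alpha\ne\alpha'$, the polynomial $a\mapsto\lambda_a(\alpha-\alpha')$ has at most $P-1$ roots. Hence $\varrho=v_\alpha^Tv_{\alpha'}$ lies in $[0,1/(4P)]$. For each $\alpha$, at most $LJ^{P-1}$ points $\alpha'$ have $\varrho\ne0$, and pairs with $\varrho=0$ give independent events.

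For the remaining pairs we use Gaussian hypercontractivity [14] in the following form. If $\zeta,\zeta'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le1$, then for every Borel set $S$,
$$
\mathbb P\{\zeta\in S,\ \zeta'\in S\}\le\mathbb P\{\zeta\in S\}^{2/(1+\varrho)}.
$$
Here $2/(1+\varrho)\ge2-1/(2P)$. Chebyshev's inequality thus gives
$$
\mathbb P\{\Lambda=0\}\le\frac1{J^P\pi_K}+\frac LJ\,\pi_K^{-1/(2P)}.
$$
The first term tends to zero. The second is at most $LJ^{-1/2}$ as soon as $J^P\pi_K\ge1$.

**Part (b).** Take $N=\binom{n+P}P$, $A=I$, $f=0$ and $\mathcal P=\mathbb R^P$. Let $-\widetilde u$ be the vector of Lagrange polynomials for a unisolvent set of degree $n$. The dual solutions do not depend on $\mu$, so $m=1$. The errors at the $N$ nodes are orthonormal, and the probability in question is at most $(1-\pi_K)^N$. This tends to zero by (A.6), since $N\ge n^P/P!$. ∎

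### A.5. Proof of Proposition 3.1

Let $A(\mu)=I+\mu A_1$, where $A_1$ is diagonal with distinct values $d_0,\dots,d_\ell\in(0,1/2]$, each repeated $N/(\ell+1)$ times. Let $z_a$ be the component of $G_1$ in the eigenspace of $d_a$. For distinct points $\mu^0,\dots,\mu^\ell$ of the subinterval,
$$
[Y_1(\mu^0),\dots,Y_1(\mu^\ell)]=[z_0,\dots,z_\ell]\,\Theta,\qquad\Theta_{aj}=(1+\mu^jd_a)^{-1}.
$$
The matrix $\Theta$ is a row-scaled Cauchy matrix, so it is invertible, and it does not depend on $N$. The vectors $z_a$ are orthogonal, and their norms tend to infinity in probability. Hence so does the smallest singular value $\sigma$ of the left-hand side.

By the Eckart–Young theorem, the squared distances of its columns to any $\ell$-dimensional space sum to at least $\sigma^2$. Since $\|A(\mu)^Ty\|\ge\|y\|$ for all $y$, we obtain $\max_j\varepsilon(\mu^j)\ge\sigma/\sqrt{K(\ell+1)}$. ∎

### A.6. Proof of Theorem 3.2

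**Part (a).** We have $RA_*=I-F$. The singular value decomposition gives
$$
\|R\|\le\gamma^{-1}\sup_{t\ge0}\frac{t^{2q-1}}{1+t^{2q}}\le\gamma^{-1}.
$$
Hence $T(\mu)=I+R(A(\mu)-A_*)$ is affine, and on $\mathcal C$ it satisfies
$$
(1-\eta)\|e\|\le\|Te\|\le(1+\eta)\|e\|.
$$
The matrix $\widetilde Y$ satisfies (H3) once we add $S_{m+1}=R^T$. If $e\ne0$ and $\varepsilon<(1-\eta)/w$, then $\varepsilon\|e\|<\|Te\|$. The claim now follows from Theorem 2.1 and the first assertion of Corollary 2.2. The case $e=0$ is trivial.

**Part (b).** Let $U,V\in\mathbb R^{N\times\nu}$ contain the left and right singular vectors of $A_*$ for the singular values below $2\gamma$. Then
$$
FG=V\Xi+(I-VV^T)FG,\qquad\Xi=V^TFG,
$$
where $\|\Xi\|_F\le\|V^TG\|_F$ and $\|(I-VV^T)F\|\le4^{-q}$. The Chernoff bound $\mathbb P\{\chi^2_d>dw^2\}\le\mathrm e^{-dI_+(w)}$ shows that, with the stated probability,
$$
\|G\|_F\le w\sqrt{KN},\qquad\|\Xi\|_F\le w\sqrt{K\nu}. \tag{A.7}
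$$

It remains to approximate $W=A^{-T}V\Xi$. Set
$$
\widehat A=A+2\gamma UV^T,\qquad\widehat A_*=A_*+2\gamma UV^T,\qquad E=-(A-A_*)^T\widehat A_*^{-T}.
$$
All singular values of $\widehat A_*$ are at least $2\gamma$. On $\mathcal C$ we therefore have $\|E\|\le\eta/2$, $\widehat A^T=(I-E)\widehat A_*^T$ and $\|\widehat A^{-T}\|\le1/\gamma$. Moreover,
$$
\widehat A^TW=V\Xi',\qquad\Xi'=\Xi+2\gamma U^TW,\qquad\|\Xi'\|_F\le(1+2\gamma/\beta)\|\Xi\|_F.
$$

Let $\mathcal W_p$ be spanned by the columns of all coefficients of the matrix polynomial $\widehat A_*^{-T}\sum_{j=0}^pE(\mu)^jV$. Its dimension is at most $\nu\binom{p+P}P$, and it contains the columns of
$$
W_p=\widehat A_*^{-T}\sum_{j=0}^pE^jV\Xi'.
$$
The Neumann series gives $W-W_p=\widehat A^{-T}E^{p+1}V\Xi'$. Since $\|A^T\widehat A^{-T}\|=\|I-2\gamma VU^T\widehat A^{-T}\|\le3$, it follows that
$$
\|FG-A^TW_p\|_F\le4^{-q}\|G\|_F+3\Big(\frac\eta2\Big)^{p+1}\Big(1+\frac{2\gamma}\beta\Big)\|\Xi\|_F.
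$$
The minimizer of (3.2) has no larger residual. Inserting (A.7) and dividing by $\sqrt K$ completes the proof. ∎
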